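# Convex high-breakdown estimation for matrix-valued data with casewise and cellwise outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension $d$, convex M-estimators of scatter tolerate at most a fraction of about $1/d$ of outlying cases, and affine equivariant estimators at most about $1/d$ of outlying cells. This work shows that neither limit carries over to $p\times q$ matrices with a Kronecker covariance structure, and that a single estimator overcomes both. The matrix Cauchy likelihood estimator is matrix affine equivariant and solves a geodesically convex problem. We prove that, asymptotically, it withstands any contamination that touches each row in less than a fraction $q/(p+q)$ of the observations and each column in less than a fraction $p/(p+q)$. No observation needs to be clean. When both fractions are reached, every matrix affine equivariant estimator breaks down. The casewise breakdown point is $\min(p,q)/(p+q)$, which is optimal among convex M-estimators and equals $1/2$ for square matrices. The cellwise breakdown point is $1/(p+q)$, within a factor of two of the equivariant optimum. At the matrix normal model we obtain a sharp, dimension-free bias curve. For outliers independent of the clean data, the required sample size does not grow with the dimension either. In contrast, the error of the matrix minimum covariance determinant estimator can be exponential in the dimension.

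**Keywords:** Matrix-variate distributions · Covariance with Kronecker structure · Breakdown point · Cellwise outliers · Geodesic convexity · Maximum bias

## 1 Introduction

Images, multichannel signals and repeated multivariate measurements come as matrices $X_1,\dots,X_n\in\mathbb R^{p\times q}$. A standard model describes them by a mean $M$ and positive definite row and column covariances $\Sigma^{\rm row}$ and $\Sigma^{\rm col}$, with inverses $\Omega^{\rm row}$ and $\Omega^{\rm col}$. In the matrix normal case,
$$X_i=M+(\Sigma^{\rm row})^{1/2}G_i(\Sigma^{\rm col})^{1/2},\tag{1}$$
where the $G_i$ have independent standard normal entries. The covariance of $\operatorname{vec}X_i$ is then $\Sigma=\Sigma^{\rm col}\otimes\Sigma^{\rm row}$. Maximum likelihood estimation (MLE) is accurate once $n$ exceeds a multiple of $p/q+q/p$ (Franks et al., 2026; He and Cheng, 2026), but one outlier can ruin it.

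Mayrhofer et al. (2024) introduced the matrix minimum covariance determinant (MMCD) estimators, which apply the MLE to the best subset of $h\ge n/2$ observations. They observed that equivariance under the maps $X\mapsto AXB+C$ is weaker than affine equivariance of the vectorized data, so that multivariate bounds on the breakdown point need not apply. The bound they pass is a finite-sample one, and both it and their breakdown point tend to $1/2$. Their observation raises the same question for two restrictions that persist at every sample size.

The first concerns convexity. Monotone M-estimators of location and scatter in dimension $d$ have breakdown point at most $1/(d+1)$ (Maronna, 1976; see also Dümbgen and Tyler, 2005). This is a main reason for using combinatorial methods. Ma et al. (2024) found empirically that a $t$ model with Kronecker structure does better than its vectorized version, and noted the lack of a theory.

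The second concerns outlying cells (Alqallaf et al., 2009). Affine equivariance limits the cellwise breakdown point to about $1/d$ (Raymaekers and Rousseeuw, 2023; Hubert et al., 2026). Cellwise robust methods for vectors and tensors therefore abandon it (Raymaekers and Rousseeuw, 2024; Hirari et al., 2025).

We determine what replaces these restrictions for matrices. The estimator that we analyze is known: it is the MLE of the matrix Cauchy (MC) distribution. The robustness theory is the contribution of this paper. The table shows the resulting breakdown points as $n\to\infty$.

| Estimator | Casewise | Cellwise |
|---|---|---|
| Monotone M-estimators, vectorized data | $\le 1/(pq+1)$ | $\le 1/(pq+1)$ |
| MMCD with $h\approx n/2$ | $1/2$ | $\le 1/(2pq)$ |
| MC | $\min(p,q)/(p+q)$ | $1/(p+q)$ |
| Any matrix affine equivariant estimator | $\le 1/2$ | $\le 1/(\max(p,q)+1)$ |

Both entries for MC come from one contamination model, in which MC is asymptotically optimal among all equivariant estimators. For square matrices, this model allows nearly a quarter of the cells of every observation to be arbitrary. We also show that the error of MC stays bounded as the dimension grows, for every fraction of outlying cases below the breakdown point.

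Section 2 recalls the MC estimators. Section 3 states the results, Section 4 treats computation, and Section 5 concludes. The proofs are in the appendices.

## 2 The matrix Cauchy estimators

Throughout,
$$N=p+q,\qquad \kappa=\frac qN,\qquad n_0=\frac{N^2}{pq}=\frac pq+\frac qp+2 .$$
We write $\|\cdot\|$ for the operator norm and $\operatorname{cond}$ for the ratio of the extreme eigenvalues. The orthogonal projection onto a subspace $W$ is $\Pi_W$, and $P^\perp=I-P$. The standardized residuals are $Z_i=(\Sigma^{\rm row})^{-1/2}(X_i-M)(\Sigma^{\rm col})^{-1/2}$.

**Definition 2.1.** The MC estimators $(\hat M,\hat\Sigma^{\rm row},\hat\Sigma^{\rm col})$ minimize
$$\frac1n\sum_{i=1}^n\log\det(I_q+Z_i^\top Z_i)+\frac qN\log\det\Sigma^{\rm row}+\frac pN\log\det\Sigma^{\rm col}.\tag{2}$$
The MC estimator of $\Sigma$ is $\hat\Sigma=\frac N{pq}\hat\Sigma^{\rm col}\otimes\hat\Sigma^{\rm row}$.

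Objective (2) comes from the matrix-variate $t$ distribution with one degree of freedom, a family fitted by Thompson et al. (2020). It downweights each singular value of a residual separately. Methods based on the Mahalanobis distance $\|Z_i\|_F$ assign one weight to the whole observation.

To see the convexity, regard $\mathbb R^p$ and $\mathbb R^q$ as complementary coordinate subspaces of $\mathbb R^N$. Let $L(X)$ be the graph of $X$, that is, the column space of $U=\binom X{I_q}$. Put
$$S=\begin{pmatrix}\Sigma^{\rm row}+M\Omega^{\rm col}M^\top&M\Omega^{\rm col}\\ \Omega^{\rm col}M^\top&\Omega^{\rm col}\end{pmatrix}.\tag{3}$$
This is a bijection onto the positive definite $N\times N$ matrices, and $(S^{-1})_{11}=\Omega^{\rm row}$. Since $U^\top S^{-1}U=\Sigma^{\rm col}+(X-M)^\top\Omega^{\rm row}(X-M)$, objective (2) equals
$$F(S)=\frac1n\sum_{i=1}^n\log\det(U_i^\top S^{-1}U_i)+\kappa\log\det S .$$
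The function $F$ is unchanged by rescaling $S$, which reflects the usual indeterminacy of Kronecker factors. We normalize $\det S=1$. The formula for $F$ makes sense for bases $U_i$ of arbitrary $q$-dimensional subspaces $L_i$.

**Proposition 2.2** (Auderset et al., 2008). *Let $P_i$ be the orthogonal projection onto $S^{-1/2}L_i$, and let $\hat P(S)=\frac1n\sum_iP_i$.*

*(a) For symmetric $H$, the first two derivatives of $F$ along the geodesic $S^{1/2}e^{tH}S^{1/2}$ at $t=0$ are*
$$\operatorname{tr}\big(H(\kappa I-\hat P(S))\big)\qquad\text{and}\qquad\frac1n\sum_i\|P_i^\perp HP_i\|_F^2 .$$
*Thus $F$ is geodesically convex, and its minimizers are the solutions of $\hat P(S)=\kappa I$.*

*(b) There is a unique minimizer if*
$$\frac1n\sum_i\dim(L_i\cap W)<\kappa\dim W\quad\text{for all subspaces }0\ne W\ne\mathbb R^N.\tag{4}$$

Appendix A contains a short proof. The case $q=1$ goes back to Kent and Tyler (1991). Flüge and Ruh (2006) and Ciobotaru and Mazza (2018) study the underlying geometry, and Ševera (2023) spells it out for the matrix Cauchy family and suggests it for robust estimation.

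## 3 Properties of the matrix Cauchy estimators

**Matrix affine equivariance.** An estimator is matrix affine equivariant if, for invertible $A$ and $B$, transforming the data to $AX_iB+C$ changes the estimates to $A\hat MB+C$, $A\hat\Sigma^{\rm row}A^\top$ and $B^\top\hat\Sigma^{\rm col}B$, up to reciprocal scaling of the last two. Transforming data and parameters together preserves the singular values of each $Z_i$ and shifts (2) by a constant. Hence MC is equivariant.

**Breakdown point.** Fix a sample $\mathfrak X=(X_1,\dots,X_n)$.

**Definition 3.1.** An estimator *withstands* a set of samples if it exists on all of them and $\|\hat M\|$, $\|\hat\Sigma\|$ and $\|\hat\Sigma^{-1}\|$ are bounded over the set. For integers $a,b\ge0$, let $\mathcal C_{a,b}$ consist of the samples $(Y_1,\dots,Y_n)$ such that

- each given row of $Y_i-X_i$ is nonzero for at most $a$ indices $i$, and
- each given column of $Y_i-X_i$ is nonzero for at most $b$ indices $i$.

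The casewise breakdown point $\varepsilon^*_{\rm case}$ is the least $m/n$ for which the estimator does not withstand the replacement of $m$ observations. For the cellwise breakdown point $\varepsilon^*_{\rm cell}$, each of the $pq$ cell positions may be replaced in $m$ observations. These two sets of samples lie in $\mathcal C_{m,m}$ and $\mathcal C_{qm,pm}$, respectively. In all cases, the positions and values may depend on the clean data.

**Theorem 3.2.** *(a) If $\mathfrak X$ has a Lebesgue density, then almost surely the MC estimators are unique on $\mathcal C_{a,b}$ and withstand it whenever*
$$\max\Big(\frac aq,\frac bp\Big)<\frac{n-\sqrt{n_0n}}{p+q}.$$
*(b) For every $\mathfrak X$, no matrix affine equivariant estimator withstands $\mathcal C_{a,b}$ if*
$$\min\Big(\frac aq,\frac bp\Big)\ge\frac n{p+q}.$$

For $a=b=0$, part (a) reduces to the existence condition $n>n_0$ of Auderset et al. (2008), whose dimension count we extend. Part (b) combines a group argument in the manner of Davies and Gather (2005) with the hyperplane construction of Raymaekers and Rousseeuw (2023). All breakdown results are proved in Appendix B.

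**Corollary 3.3.** *Let $\mathfrak X$ have a Lebesgue density, let $n>n_0$, and put $\omega=1-\sqrt{n_0/n}$. Almost surely the MC estimators satisfy*
$$\omega\,\frac{\min(p,q)}{p+q}\le\varepsilon^*_{\rm case}\le\frac{\min(p,q)}{p+q}+\frac1n,\qquad \frac{\omega}{p+q}\le\varepsilon^*_{\rm cell}\le\frac1{p+q}+\frac1n .$$
*Every matrix affine equivariant estimator has $\varepsilon^*_{\rm cell}\le\frac1n\lceil\frac n{\max(p,q)+1}\rceil$. The MMCD estimators have $\varepsilon^*_{\rm cell}\le\frac1n\lceil\frac{n-h+1}{pq}\rceil$.*

Consider a generic sample with the dimensions of the video in Mayrhofer et al. (2024), namely 633 frames of size $128\times160$. With $h=318$, changing 316 pixels in total breaks MMCD. The MC estimators withstand $\mathcal C_{323,258}$. This allows an arbitrary $65\times65$ submatrix in every frame, about 2.7 million pixels in total, if the affected rows and columns are spread evenly.

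**Optimality among convex M-estimators.** For $p\ne q$, the casewise breakdown point of MC is below $1/2$. No convex M-estimator avoids this. Let $\rho:\mathbb R^{p\times q}\to\mathbb R$ be continuous and depend only on the singular values. Assume that $\rho$ is a convex function of their logarithms, which is necessary for $\rho(Z_i)$ to be geodesically convex in the covariances.

**Theorem 3.4.** *At every sample, an estimator that minimizes*
$$\frac1n\sum_i\rho(Z_i)+q\log\det\Sigma^{\rm row}+p\log\det\Sigma^{\rm col}$$
*has $\varepsilon^*_{\rm case}\le\frac{\min(p,q)}{p+q}+\frac1n$. If $\rho(Z)$ is a function of $\|Z\|_F$, then $\varepsilon^*_{\rm case}\le\frac1{\max(p,q)+1}+\frac1n$.*

The proof adapts Maronna's (1976) balance between explosion and implosion. The second bound shows that the Kronecker structure alone does not give a dimension-free breakdown point. The singular values have to be weighted separately.

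**Bias at the normal model.** A breakdown point does not say how large a bounded error can be. Suppose that we observe (1) with $\tilde G_i$ in place of $G_i$. Outside a set $\mathcal I$ of $(1-\varepsilon)n$ indices, $\tilde G_i$ is arbitrary. For $i\in\mathcal I$, the difference $\tilde G_i-G_i$ has column space in $\mathcal A_i\subseteq\mathbb R^p$ and row space in $\mathcal B_i\subseteq\mathbb R^q$. These subspaces are nonrandom and satisfy
$$\frac1n\sum_i\Pi_{\mathcal A_i}\preceq\delta I,\qquad\frac1n\sum_i\Pi_{\mathcal B_i}\preceq\delta I.\tag{5}$$
Purely casewise contamination has $\delta=0$. Fixed cell positions as in $\mathcal C_{a,b}$ give $\delta\le\chi\max(a,b)/n$, where $\chi$ bounds the condition numbers of the row and column correlation matrices. This follows from $\Pi_{gW}\preceq\|g^{-1}\|^2g\Pi_Wg^\top$.

We distinguish two regimes.

- **(L)** The set $\mathcal I$ is fixed, and $(\tilde G_i)_i$ is a $\Lambda$-Lipschitz function of $(G_i)_i$ in the Frobenius norm. Put $\eta=\delta+n^{-1/2}+N^{-1}$.
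- **(A)** The set $\mathcal I$ and the $\tilde G_i$ depend arbitrarily on the clean data. Put $\eta=\delta+\sqrt{N\log(2n)/n}+N^{-1/2}$.

By conditioning, (L) covers outlying cases and additive errors that are independent of the clean data, with $\Lambda=1$. It covers cells overwritten by independent values with $\Lambda\le1+\chi$.

**Theorem 3.5.** *Let $\gamma>0$ and $0\le\varepsilon\le\min(p,q)/N-\gamma$, and define*
$$\beta(\varepsilon)=\frac1{1-n_0\,\varepsilon(1-\varepsilon)} .$$
*There are $c,C>0$, depending only on $\gamma$ and, under (L), on $\Lambda$, such that the following holds if $\eta\le c$. With probability at least $1-e^{-N}$, the MC estimators exist uniquely and, with $\bar\beta=\beta(\varepsilon)+C\eta$,*
$$\operatorname{cond}(\Omega^{\rm row}\hat\Sigma^{\rm row})\le\bar\beta,\qquad\operatorname{cond}(\Omega^{\rm col}\hat\Sigma^{\rm col})\le\bar\beta,\qquad\bar\beta^{-2}\Sigma\preceq\hat\Sigma\preceq\bar\beta^{2}\Sigma,$$
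$$\big\|(\hat\Sigma^{\rm row})^{-1/2}(\hat M-M)(\hat\Sigma^{\rm col})^{-1/2}\big\|\le(\bar\beta-1)/2 .$$
*The first bound is sharp. If all outlying cases have $\tilde G_i=N^2e_1e_1^\top$, then on the same event $\operatorname{cond}(\Omega^{\rm row}\hat\Sigma^{\rm row})\ge\beta(\varepsilon)-C\eta$.*

For square matrices, $\beta(\varepsilon)=(1-2\varepsilon)^{-2}$ for every $\varepsilon<1/2$. Under (L), a constant number of observations suffices however large the matrices are. On clean data the covariance error is $O(n^{-1/2}+N^{-1})$, and the first term is the optimal rate (He and Cheng, 2026). The location error is measured on a scale where a regular residual has operator norm of order one.

The proof is in Appendix C. It borrows from He and Cheng (2026) the transport of Hessian bounds by conjugation and the use of Gaussian concentration for a constrained minimizer. Deducing strong convexity from expansion follows Franks and Moitra (2020).

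The MMCD estimators admit no such bound. The next statement concerns the exact minimizer of the MMCD objective, and it is proved in Appendix D.

**Proposition 3.6.** *Standardize a sample so that its raw MMCD fit is $(0,I_p,I_q)$, and let $1\le m<h$. One can replace $m$ observations so that the raw and the reweighted MMCD estimators, if they exist, satisfy*
$$\frac{\|\hat M\|_F}{\sqrt{pq}}+\sqrt{n\,\|\hat\Sigma^{\rm col}\otimes\hat\Sigma^{\rm row}\|}\ \ge\ \frac12\exp\Big(\frac{m\max(p,q)}{4h}\Big).$$

Take $p=q\to\infty$, $n\approx p^{3/2}$, and a fixed fraction $0<\varepsilon<1/2$ of adversarial cases. Then the MMCD fit can be displaced by an amount exponential in $p$, while the error of MC stays bounded.

## 4 Algorithm

Auderset et al. (2008) and Ševera (2023) minimize $F$ by geodesic gradient descent,
$$S_{k+1}=S_k^{1/2}\exp\big(\hat P(S_k)-\kappa I\big)S_k^{1/2}.$$
A step costs $O(nN^3)$ operations, and the estimates are read off from (3). No initial subsets and no knowledge of $\varepsilon$ are needed. The following bound, proved in Appendix D, shows that convergence is fast regardless of the size of the outliers.

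**Proposition 4.1.** *Under (L), on the event of Theorem 3.5, let $\hat S$ be the minimizer. For every start with $\det S_0=1$ and every $\zeta\in(0,1)$,*
$$\|\log(\hat S^{-1/2}S_k\hat S^{-1/2})\|_F\le\zeta\qquad\text{once}\qquad k\ge C\big(N\log\operatorname{cond}(\hat S^{-1}S_0)+\log(2/\zeta)\big).$$

## 5 Summary and conclusions

For matrix-valued data, the robustness of convex M-estimation is governed by the ratio of the side lengths, however many cells there are. The MC estimators attain the best casewise breakdown point in this class. They are asymptotically optimal among all equivariant estimators in the model of Theorem 3.2, and their bias at the normal model is free of the dimension.

Several questions remain open. The best cellwise breakdown point under equivariance is determined only up to a factor of two. Theorem 3.5 covers the whole range of $\varepsilon$, but only small $\delta$ and nonrandom cell positions, and its constants are not optimized. The curve $\beta(\varepsilon)$ is exact for MC, but we do not claim that it is minimax. Finally, when $p$ and $q$ are very different, MMCD retains a much higher casewise breakdown point.

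## A Preliminaries

The complement $L(X)^\perp$ is the column space of $V=\binom{I_p}{-X^\top}$, that is, the graph of $-X^\top$. If $Y-X$ has column space in $\mathcal A$ and row space in $\mathcal B$, then
$$L(Y)\subseteq L(X)+\mathcal A,\qquad L(Y)^\perp\subseteq L(X)^\perp+\mathcal B.\tag{6}$$
Objective (2) is symmetric under transposition. Boundedness in Definition 3.1 is equivalent to $\hat S$ staying in a compact set of positive definite matrices.

We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018; Levin and Peres, 2017).

- An $\ell$-Lipschitz function $f$ of a standard normal vector has variance at most $\ell^2$, and $\Pr(|f-\mathbb Ef|>\ell\sqrt{2t})\le2e^{-t}$.
- $\Pr(\|G_i\|>\sqrt p+\sqrt q+t)\le e^{-t^2/2}$.
- A subset of a $d$-dimensional unit ball contains a $\zeta$-net with at most $(3/\zeta)^d$ points, for $\zeta\le1$.
- (Cheeger's inequality.) Let $w_{jl}\ge0$ be symmetric weights on $N$ vertices with row sums at most one. Suppose that every set of $k\le N/2$ vertices has cut weight at least $\phi k$. Then $\sum_{j<l}w_{jl}(h_j-h_l)^2\ge\frac12\phi^2\sum_jh_j^2$ whenever $\sum_jh_j=0$.

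**Proof of Proposition 2.2.** For (a), differentiate $\log\det(Q^\top e^{-tH}Q)$, where $Q$ is an orthonormal basis of $S^{-1/2}L_i$. The derivatives at zero are $-\operatorname{tr}(P_iH)$ and $\operatorname{tr}(P_iH^2-P_iHP_iH)$.

For (b), let $H\neq0$ be traceless with eigenvalues $h_1\ge\dots\ge h_N$, and let $W_k$ be the span of its first $k$ eigenvectors. By the Cauchy–Binet formula,
$$\lim_{t\to\infty}\frac{F(e^{tH})}t=\sum_{k<N}(h_k-h_{k+1})\Big(\kappa k-\frac1n\sum_i\dim(L_i\cap W_k)\Big)>0 .$$
With convexity, this makes $F$ coercive, so a minimizer exists. Two minimizers would make $F$ constant on a geodesic segment, and by analyticity on the whole geodesic. This contradicts coercivity. ∎

## B Proofs of the breakdown results

**Lemma B.1.** *Let $n\ge n_0$, and let $\mathcal A_i\subseteq\mathbb R^p$ be fixed subspaces with $\sum_i\Pi_{\mathcal A_i}\preceq aI$. For almost every $\mathfrak X$, all subspaces $W\subset\mathbb R^N$ of dimension $1\le s\le p$ satisfy*
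$$\sum_i\dim\big(W\cap(L(X_i)+\mathcal A_i)\big)\le s\big(a+\sqrt{nq/p}\big).$$

*Proof.* Put $W_0=W\cap\mathbb R^p$, $s_0=\dim W_0$ and $r=s-s_0$. Define
$$w_i=\dim(W_0\cap\mathcal A_i),\qquad z_i=\dim\mathcal A_i-w_i,\qquad c_i=p-s_0-z_i .$$
Since $w_i\le\operatorname{tr}(\Pi_{W_0}\Pi_{\mathcal A_i})$, we have $\sum_iw_i\le as_0$. Also $\sum_i\dim\mathcal A_i\le ap$.

Consider the linear maps
$$\phi_i:W/W_0\to\mathbb R^p/(W_0+\mathcal A_i),\qquad(x,y)\mapsto x-X_iy,$$
between spaces of dimensions $r$ and $c_i$. The $i$th summand in the lemma equals $w_i+\nu_i$, where $\nu_i=\dim\ker\phi_i$. This settles the case $r=0$, so let $r\ge1$.

The projection $(x,y)\mapsto y$ is injective on $W/W_0$. Hence, for fixed $W$, the affine map $X_i\mapsto\phi_i$ is onto the space of $c_i\times r$ matrices. The matrices of nullity $\nu_i$ have codimension $\nu_i(\nu_i+c_i-r)$. The pairs $(W,\mathfrak X)$ with given $s,s_0,(w_i),(\nu_i)$ therefore form a semialgebraic set of dimension at most
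$$s(N-s)+npq-\sum_i\nu_i(\nu_i+c_i-r).$$
Its projection to the sample space is a null set if this number is below $npq$. There are finitely many choices of the integers. So for almost every $\mathfrak X$, all $W$ satisfy
$$\sum_i\nu_i(\nu_i+c_i-r)\le s(N-s),\tag{7}$$
where every summand is nonnegative.

Let $\vartheta=r/(p-s_0)\in(0,1]$ and $x_i=\nu_i-\vartheta z_i$. Then
$$\sum_i(w_i+\nu_i-x_i)=\sum_i\big((1-\vartheta)w_i+\vartheta\dim\mathcal A_i\big)\le a\big((1-\vartheta)s_0+\vartheta p\big)=as .$$
It remains to show that $\xi=s^{-1}\sum_i\max(x_i,0)$ is at most $\sqrt{nq/p}$.

We have $r=\vartheta(z_i+c_i)$ and $p-s=(1-\vartheta)(z_i+c_i)$. The inequality $\nu_i\le r$ gives $x_i\le\vartheta c_i$. Hence, if $x_i>0$,
$$\nu_i(\nu_i+c_i-r)=(x_i+\vartheta z_i)\big(x_i+(1-\vartheta)c_i\big)\ge x_i^2+(1-\vartheta)(x_ic_i+\vartheta c_iz_i)\ge x_i^2+(p-s)x_i .$$
By (7) and the Cauchy–Schwarz inequality,
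$$s\,\xi^2/n+(p-s)(\xi-1)\le q .$$
Now $n\ge n_0$ means $\sqrt{nq/p}\ge1+q/p$. If $\xi>\sqrt{nq/p}$, then both $\xi^2/n$ and $\xi-1$ exceed $q/p$, so the left side exceeds $q$. ∎

**Proof of Theorem 3.2.** (a) The hypothesis implies $n>n_0$ and reads
$$a+\sqrt{nq/p}<\kappa n,\qquad b+\sqrt{np/q}<(1-\kappa)n .$$
There are finitely many patterns of altered rows and columns, so we may fix one. Let $\mathcal A_i$ and $\mathcal B_i$ be the corresponding coordinate subspaces. Then $\sum_i\Pi_{\mathcal A_i}\preceq aI$ and $\sum_i\Pi_{\mathcal B_i}\preceq bI$.

Let $\mathcal F$ be the set of tuples of $q$-dimensional subspaces with $L_i\subseteq L(X_i)+\mathcal A_i$ and $L_i^\perp\subseteq L(X_i)^\perp+\mathcal B_i$. It is compact. By (6), it contains the graphs of all contaminated samples with this pattern.

Every tuple in $\mathcal F$ satisfies (4). For $s=\dim W\le p$, this is Lemma B.1. For $p<s<N$, apply the lemma to the matrices $-X_i^\top$, the subspaces $\mathcal B_i$, and $W^\perp$. It gives
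$$\frac1n\sum_i\dim(L_i^\perp\cap W^\perp)<(1-\kappa)(N-s).$$
Since $\dim(L_i\cap W)=\dim(L_i^\perp\cap W^\perp)+s-p$, this is again (4).

Thus $\hat S$ is unique on $\mathcal F$. It is also continuous there. Indeed, the minimum of $F$ on any small geodesic sphere around $\hat S$ exceeds $F(\hat S)$. This persists for nearby tuples, and convexity keeps their minimizers inside the sphere. So $\hat S$ maps $\mathcal F$ to a compact set.

(b) The hypothesis gives $a+b\ge n$, $(p+1)a\ge n$ and $(q+1)b\ge n$. After transposing if necessary, assume $a\le b$. Distribute the indices over groups $\mathcal J_0,\dots,\mathcal J_p$ of capacity $a$, filling them in this order.

Let $A_t=I+te_1\mathbf 1^\top$ for $t>0$. Its determinant is $1+t$, and multiplication by $A_t$ or $A_t^{-1}$ changes only the first row of a matrix. Define $\mathfrak Y$ by
$$Y_i=\begin{cases}X_i,&i\in\mathcal J_0,\\A_t^{-1}X_i,&i\in\mathcal J_1,\\X_i-e_j\mathbf 1^\top X_i,&i\in\mathcal J_j,\ j\ge2.\end{cases}$$
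In the last case $\mathbf 1^\top Y_i=0$, so $A_tY_i=Y_i$.

Both $\mathfrak Y$ and $A_t\mathfrak Y$ therefore alter row $j\ge2$ only on $\mathcal J_j$. They alter the first row only on $\mathcal J_1$ and $\mathcal J_0$, respectively. Each alters at most $\max(a,n-a)\le b$ observations, so both lie in $\mathcal C_{a,b}$. By equivariance, their values of $\det\hat\Sigma$ differ by the unbounded factor $(1+t)^{2q}$. ∎

**Proof of Corollary 3.3.** The lower bounds follow from Theorem 3.2(a), applied to $\mathcal C_{m,m}$ and $\mathcal C_{qm,pm}$.

For the upper bounds, put the value $t\to\infty$ into one cell of the first row in each of more than $\kappa n$ observations. Their graphs contain vectors tending to $e_1$. Suppose that $\hat S\to S$ along a subsequence, and let $v$ be the unit vector along $S^{-1/2}e_1$. Then $v^\top P_iv\to1$ for these observations, which contradicts $\hat P=\kappa I$. The construction uses $\lfloor\kappa n\rfloor+1$ cases. Spread over the $q$ columns, it uses each cell position at most $\lfloor n/N\rfloor+1$ times. Transposition completes the casewise bound.

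The two samples in the proof of Theorem 3.2(b) alter each cell position at most $a$ times, and their construction needs only $(p+1)a\ge n$. Together with transposition, this gives the bound for equivariant estimators.

Finally, put $t$ into one cell of each of $n-h+1$ observations, using the $pq$ positions evenly. The mean of any $h$ or more observations then diverges, so MMCD breaks down. ∎

**Proof of Theorem 3.4.** Assume $q\le p$. Write $\rho(Z)=f(x)$, where $x_1,\dots,x_q$ are the logarithms of the squared singular values. The function $f$ is symmetric and convex. It stays bounded as a coordinate tends to $-\infty$, so it is nondecreasing in each coordinate.

Let $\alpha_1$ and $\alpha_q$ be the recession slopes of $f$ in the directions $e_1$ and $\mathbf 1$, with values in $[0,\infty]$. By convexity, $\alpha_q\le q\alpha_1$ and $\rho(e^{t/2}Z)\le\rho(Z)+\alpha_qt$ for $t>0$. Moreover, $f(x)-f(x-e_1)$ increases to $\alpha_1$ as $x_1\to\infty$. By Dini's theorem, the convergence is locally uniform in the other coordinates.

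Suppose that the estimator withstands $m\ge1$ replacements, and replace $m$ observations by one matrix $Y$. At the parameter $(Y,e^{-t}I_p,I_q)$, the objective is at most a constant plus $t\big((1-m/n)\alpha_q-pq\big)$. A minimizer exists, so
$$(n-m)\alpha_q\ge npq .$$

Next, let $R$ bound $\|\hat M\|$, and let $Y$ be rectangular diagonal with entries $t,R+1,\dots,R+1$. As $t\to\infty$, the largest singular value of its fitted residual diverges. The others stay in a compact subset of $(0,\infty)$. Let $v$ be the leading left singular vector, and replace $\hat\Sigma^{\rm row}$ by $(\hat\Sigma^{\rm row})^{1/2}e^{vv^\top}(\hat\Sigma^{\rm row})^{1/2}$.

This raises the determinant term by $q$ and increases no singular value of any residual. For the outliers it changes $x$ to $x-e_1$. Optimality gives $m(f(x)-f(x-e_1))\le nq$, and hence $m\alpha_1\le nq$.

The two inequalities yield $0<\alpha_1<\infty$ and $mp\le(n-m)\alpha_q/\alpha_1\le(n-m)q$. Thus $m\le nq/N$. If $\rho$ is a function of $\|Z\|_F$, then $\alpha_q=\alpha_1$, and so $m\le n/(p+1)$. ∎

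## C Proof of Theorem 3.5

By equivariance, take $X_i=\sigma G_i$ and $Y_i=\sigma\tilde G_i$ with $\sigma^2=N/(pq)$. We have $\gamma\le\kappa\le1-\gamma$ and $4\le\sigma^2N\le\gamma^{-2}$. Write $\operatorname{avg}$ for the average over $\mathcal I$, which has at least $n/2$ elements. Constants depend only on $\gamma$ and $\Lambda$, and $O(\cdot)$ refers to the operator norm. Set
$$K=2^{11}\gamma^{-4},\qquad\mathcal K=\{S\succ0:\det S=1,\ \operatorname{cond}S\le K\}.$$
This set is compact. It is geodesically convex because weighted matrix geometric means are monotone.

Let $T_S(X)=U(U^\top S^{-1}U)^{-1}U^\top$. Then $P_S(X)=S^{-1/2}T_S(X)S^{-1/2}$ is the projection onto $S^{-1/2}L(X)$. Two Lipschitz bounds hold uniformly over all $X$ and all $K^{-1}I\preceq S\preceq KI$.

- The maps $X\mapsto P_S(X)$ and $X\mapsto T_S(X)$ are $C$-Lipschitz in the Frobenius norm. Indeed, $dP=P^\perp(dQ)Q^++(P^\perp(dQ)Q^+)^\top$ for $Q=S^{-1/2}U$, and the pseudoinverse satisfies $\|Q^+\|\le\sqrt K$.
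- The map $S\mapsto T_S(X)$ is $C$-Lipschitz in the operator norm. Indeed, $dT=TS^{-1}(dS)S^{-1}T$ and $0\preceq T\preceq S$.

The first lemma is a deterministic equivalent of the kind studied by Hachem et al. (2007). Let $E_1$ and $E_2$ be the projections onto $\mathbb R^p$ and $\mathbb R^q$.

**Lemma C.1.** *For each $S\in\mathcal K$ there is a matrix $D=d_1E_1+d_2E_2$ with $c\le d_1,d_2\le C$ such that $T_*=(D^{-1}+S^{-1})^{-1}$ and $T_*^\circ=(D+S)^{-1}$ satisfy*
$$\mathbb ET_S(X_1)=T_*+O(N^{-1}),$$
$$d_1=\sigma^2\operatorname{tr}(E_2T_*)+O(N^{-1}),\qquad d_2^{-1}=\sigma^2\operatorname{tr}(E_1T_*^\circ)+O(N^{-1}).\tag{8}$$

*Proof.* Write $X=X_1$, $R=(U^\top S^{-1}U)^{-1}$, $T=URU^\top$ and $T^\circ=V(V^\top SV)^{-1}V^\top$. The ranges of $S^{-1/2}U$ and $S^{1/2}V$ are orthogonal complements, so $T^\circ=S^{-1}-S^{-1}TS^{-1}$. The same relation holds between $T_*^\circ$ and $T_*$.

Define $d_1=\sigma^2\mathbb E\operatorname{tr}(E_2T)=\sigma^2\mathbb E\operatorname{tr}R$ and $d_2^{-1}=\sigma^2\mathbb E\operatorname{tr}(E_1T^\circ)$. Both lie in $[c,C]$, because $K^{-1}(1+\|X\|^2)^{-1}I\preceq R\preceq KI$, and likewise for $(V^\top SV)^{-1}$.

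We have $E_1T=\sigma\binom{G_1}0RU^\top$ and
$$d(RU^\top)=R\,(dU)^\top(I-S^{-1}T)-RU^\top S^{-1}(dU)RU^\top .$$
Gaussian integration by parts in each entry of $G_1$ gives
$$\mathbb E[E_1T]=\sigma^2\,\mathbb E\big[(\operatorname{tr}R)\,E_1(I-S^{-1}T)-E_1S^{-1}TE_2T\big].$$
The last term contributes $O(N^{-1})$. The variable $\sigma^2\operatorname{tr}R$ has Lipschitz constant $C\sigma^3\sqrt q\le C/N$ in $G_1$, so replacing it by $d_1$ also costs $O(N^{-1})$. With $\bar T=\mathbb ET$, we obtain
$$E_1\bar T=d_1E_1(I-S^{-1}\bar T)+O(N^{-1}).$$
The same computation for $V$ gives $E_2\mathbb ET^\circ=d_2^{-1}E_2(I-S\,\mathbb ET^\circ)+O(N^{-1})$. Multiplying on the right by $d_2S$ turns this into
$$E_2\bar T=d_2E_2(I-S^{-1}\bar T)+O(N^{-1}).$$
Adding the two equations gives $(D^{-1}+S^{-1})\bar T=I+O(N^{-1})$, and all claims follow. ∎

Let $\mathcal E$ be the event that at most $n/N$ of the $G_i$ have norm above $5\sqrt N$. By Markov's inequality, $\Pr(\mathcal E^c)\le Ne^{-6N}\le e^{-5N}$. Call values $Y_i$, $i\in\mathcal I$, *admissible* if $Y_i-X_i$ has column space in $\mathcal A_i$ and row space in $\mathcal B_i$.

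**Lemma C.2.** *Fix $\mathcal I$, $S\in\mathcal K$ and $t\ge N$. On $\mathcal E$, outside an event of probability $e^{-t}$, all admissible values satisfy*
$$\|\operatorname{avg}T_S(Y_i)-\mathbb ET_S(X_1)\|+\|\operatorname{avg}\Delta_i^2\|\le C\big(\delta+N^{-1}+\sqrt{t/(nN)}\big),$$
*where $\Delta_i=P_S(Y_i)-P_S(X_i)$.*

*Proof.* The left side is bounded, so assume $t\le nN$. For a unit vector $v$, the function $v^\top\operatorname{avg}T_S(X_i)v$ is $C/\sqrt{nN}$-Lipschitz in $G=(G_i)_i$. Concentration on a $1/4$-net gives
$$\|\operatorname{avg}T_S(X_i)-\mathbb ET_S(X_1)\|\le C\sqrt{t/(nN)}$$
except with probability $e^{-t}/2$.

Let $g=S^{-1/2}$ and $P_i=P_S(X_i)$. Let $P_i^+$ and $P_i^-$ project onto $g(L(X_i)+\mathcal A_i)$ and $g(L(X_i)\cap\mathcal B_i^\perp)$, and put $J_i=P_i^+-P_i^-$. By (6), both $P_i$ and $P_S(Y_i)$ lie between $P_i^-$ and $P_i^+$. Hence $-J_i\preceq\Delta_i\preceq J_i$ and $\Delta_i^2\preceq J_i$. It suffices to bound $\frac1n\sum_iJ_i$.

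The matrices $P_i^+-P_i$ and $P_i-P_i^-$ project onto $P_i^\perp g\mathcal A_i$ and $P_ig^{-1}\mathcal B_i$. A unit vector of $\mathbb R^p$ has distance at least $(1+\|X_i\|^2)^{-1/2}$ from $L(X_i)$. So if $\|G_i\|\le5\sqrt N$, then $\|P_i^\perp gx\|\ge c\|x\|$ on $\mathbb R^p$. Likewise $\|P_ig^{-1}y\|\ge c\|y\|$ on $\mathbb R^q$. On $\mathcal E$ it follows that, for unit $v$,
$$\frac1n\sum_iv^\top J_iv\le\frac1N+C\varphi(v)^2,\qquad\varphi(v)^2=\frac1n\sum_i\Big(\|\Pi_{\mathcal A_i}gP_i^\perp v\|^2+\|\Pi_{\mathcal B_i}g^{-1}P_iv\|^2\Big).$$

The vector $z=\mathbb E[gP_i^\perp v]$ is bounded and does not depend on $i$. The component of $gP_i^\perp v$ in any fixed unit direction has variance at most $C/N$. Therefore
$$\mathbb E\|\Pi_{\mathcal A_i}gP_i^\perp v\|^2\le\|\Pi_{\mathcal A_i}z\|^2+C\dim\mathcal A_i/N .$$
The same argument applies to $\mathcal B_i$, so (5) gives $\mathbb E\varphi(v)^2\le C\delta$.

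Finally, $\varphi$ is a seminorm in $v$ and is $C/\sqrt{nN}$-Lipschitz in $G$. Concentration on a $1/2$-net gives $\sup_{\|v\|=1}\varphi(v)\le C\sqrt\delta+C\sqrt{t/(nN)}$, except with probability $e^{-t}/2$. ∎

**Lemma C.3.** *Fix $\mathcal I$, and let $\eta=\delta+n^{-1/2}+N^{-1}$ be small enough. There is an event $\mathcal G$ of probability at least $1-e^{-2N}$ on which*
$$\operatorname{avg}\|P_S(Y_i)^\perp HP_S(Y_i)\|_F^2\ge c\|H\|_F^2$$
*for all admissible values, all $S\in\mathcal K$ and all traceless symmetric $H$.*

*Proof.* For a real $N\times N$ matrix $Q$, let $\psi(X,Q)=\|P_I(X)^\perp QP_I(X)\|_F$. Adding a multiple of $I$ to $Q$ does not change $\psi$.

Let $Q$ be traceless and $X=X_1$. Then $V^\top QU=Q_{12}+Q_{11}X-XQ_{22}-XQ_{21}X$, and Wick's formula gives
$$\begin{aligned}\mathbb E\|V^\top QU\|_F^2={}&\|Q_{12}-\sigma^2Q_{21}^\top\|_F^2+\sigma^4(pq+1)\|Q_{21}\|_F^2\\&+\sigma^2\big(q\|Q_{11}\|_F^2+p\|Q_{22}\|_F^2-2\operatorname{tr}Q_{11}\operatorname{tr}Q_{22}\big).\end{aligned}$$
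This is at least $\frac12\|Q\|_F^2$, because $\operatorname{tr}Q_{11}\operatorname{tr}Q_{22}\le0$ and $\sigma^2p,\sigma^2q\ge1$. On the other hand, $\|V^\top QU\|_F\le(1+\|X\|^2)\psi$ and $\psi\le\|Q\|_F$. Since $\|X\|$ has bounded moments, the Cauchy–Schwarz inequality yields $\mathbb E\psi(X,Q)^2\ge c\|Q\|_F^2$.

For $1\le k\le N/2$, let $\mathcal Q_k$ be the set of idempotent matrices of rank $k$ and norm at most $\sqrt K$. Their traceless parts have squared Frobenius norm at least $k-k^2/N\ge k/2$. The function $(\operatorname{avg}\psi(X_i,Q)^2)^{1/2}$ is $C/\sqrt{nN}$-Lipschitz in $G$. So for fixed $Q\in\mathcal Q_k$, it is at least $c\sqrt k$ except with probability $2e^{-cnNk}$.

This function is also $1$-Lipschitz in $Q$ for the Frobenius norm. Factoring $Q$ into two $N\times k$ matrices of bounded norm shows that $\mathcal Q_k$ has a $\zeta\sqrt k$-net with at most $(C/\zeta)^{2Nk}$ points. For a small constant $\zeta$ and large $n$, a union bound gives
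$$\operatorname{avg}\psi(X_i,Q)^2\ge ck\qquad\text{for all }k\le N/2\text{ and }Q\in\mathcal Q_k,\tag{9}$$
except with probability $e^{-3N}$.

Apply Lemma C.2 with $S=I$ and $t=3N$. We have $|\psi(Y_i,Q)-\psi(X_i,Q)|\le\|\Delta_iQ\|_F+\|Q\Delta_i\|_F$, and the right side has average square at most $C\eta k$. So (9) also holds for the $Y_i$, with a smaller $c$.

Now let $S\in\mathcal K$ and $g=S^{-1/2}$, and let $\Pi$ be an orthogonal projection of rank $k\le N/2$. Then $Q=g^{-1}\Pi g\in\mathcal Q_k$, and at each $Y_i$,
$$P_I^\perp QP_I=P_I^\perp g^{-1}(P_S^\perp\Pi P_S)\,gP_I .$$
Therefore $\operatorname{avg}\|P_S^\perp\Pi P_S\|_F^2\ge ck$.

In an eigenbasis of $H$, put $w_{jl}=\operatorname{avg}\,(P_S(Y_i)_{jl})^2$. These weights have row sums at most one, and
$$\operatorname{avg}\|P_S^\perp HP_S\|_F^2=\sum_{j<l}w_{jl}(h_j-h_l)^2 .$$
Taking diagonal projections $\Pi$ shows that every set of $k\le N/2$ vertices has cut weight at least $ck$. Cheeger's inequality finishes the proof. ∎

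**Proof of Theorem 3.5.** *Step 1: the estimating equation.* We show that with probability at least $1-e^{-N}$, every minimizer $S$ of $F$ over $\mathcal K$ satisfies
$$\operatorname{avg}T_S(Y_i)=T_*+O(\eta),\tag{10}$$
where $T_*$ is given by Lemma C.1 at $S$.

Under (A), apply Lemma C.2 with $t=C(N^2\log(2n)+n)$ to all sets $\mathcal I$ and all points of a $1/n$-net of $\mathcal K$. Lipschitz continuity in $S$ and Lemma C.1 give (10) on all of $\mathcal K$.

Under (L), let $G,G'\in\mathcal G$ have objectives $F,\tilde F$ and constrained minimizers $S,\tilde S$. These are unique by Lemma C.3. Join $S$ to $\tilde S$ by a geodesic of length $\ell$, parametrized by $[0,1]$. The derivative of $F$ is nonnegative at the start, so it is at least $c\ell^2$ at the end. The derivative of $\tilde F$ at the end is nonpositive. By Proposition 2.2(a),
$$c\ell^2\le\frac\ell n\sum_{i=1}^n\|P_{\tilde S}(Y_i)-P_{\tilde S}(Y_i')\|_F\le\frac{C\ell\,\|G-G'\|_F}{\sqrt{nN}} .$$
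Thus $G\mapsto v^\top Sv$ is $C/\sqrt{nN}$-Lipschitz on $\mathcal G$ for each unit $v$. Extend these functions to the whole space with the same constant, and apply concentration for $v$ in a $1/4$-net. After removing an event of probability $e^{-3N}$ from $\mathcal G$, any two values of $S$ differ by $O(n^{-1/2})$.

Fix one such value. It is a nonrandom matrix, so Lemma C.2 applies to it with $t=3N$. Lipschitz continuity in $S$ and Lemma C.1 then give (10).

*Step 2: the constraint is inactive.* Let $S$ be a constrained minimizer with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Let $\Pi_k$ and $\Pi_k'$ project onto its first $k$ and last $k$ eigenvectors. For $0\le t\le\log K$, the matrix $Se^{-t\Pi_k}$ has condition number at most $K$, so it is feasible after normalization. Optimality and $\operatorname{tr}\hat P=\kappa N$ give
$$\operatorname{tr}(\Pi_k\hat P)\ge\kappa k,\qquad\operatorname{tr}\big(\Pi_k'(I-\hat P)\big)\ge(1-\kappa)k .$$
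Put $P_*=S^{-1/2}T_*S^{-1/2}$, so that $I-P_*=S^{1/2}T_*^\circ S^{1/2}$. By (10),
$$\hat P=(1-\varepsilon)P_*+\varepsilon P_{\rm out}+O(\eta),\qquad0\preceq P_{\rm out}\preceq I.\tag{11}$$
Both $\kappa-\varepsilon$ and $1-\kappa-\varepsilon$ are at least $\gamma$. For small $\eta$ we obtain
$$\operatorname{tr}(\Pi_kP_*)\ge\gamma k/2,\qquad\operatorname{tr}\big(\Pi_k'(I-P_*)\big)\ge\gamma k/2.\tag{12}$$

Take $k=1$ and use $T_*\preceq D$ and $T_*^\circ\preceq D^{-1}$. This gives $\lambda_1\le2\max(d_1,d_2)/\gamma$ and $\lambda_N\ge\gamma\min(d_1,d_2)/2$. Hence $\operatorname{cond}S\le4\gamma^{-2}\operatorname{cond}D$.

For large $N$, the relations (8) hold within a factor of two without their error terms. They imply
$$d_1\le2d_2/\gamma,\qquad\operatorname{tr}T_*\le2Nd_1,\qquad\operatorname{tr}T_*^\circ\le2N/d_2 .$$
Now (12) with $k=\lceil N/2\rceil$ gives $\lambda_k\le8d_1/\gamma$ and $d_2\le8\lambda_{N+1-k}/\gamma$. Since $\lambda_{N+1-k}\le\lambda_k$, we get $\operatorname{cond}D\le64\gamma^{-2}$, and therefore
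$$\operatorname{cond}S\le256\gamma^{-4}=K/8.\tag{13}$$

So every constrained minimizer is interior, and is thus a global minimizer. A second global minimizer would make $F$ constant on a whole geodesic, which would produce a minimizer on the boundary of $\mathcal K$. Hence $S=\hat S$ is unique and $\hat P=\kappa I$.

*Step 3: the error bounds.* By (11), the spectrum of $P_*$ lies within $O(\eta)$ of $[\frac{\kappa-\varepsilon}{1-\varepsilon},\frac\kappa{1-\varepsilon}]$. Since $P_*^{-1}=I+S^{1/2}D^{-1}S^{1/2}$, this means
$$lD\preceq S\preceq uD,\qquad l=\frac{1-\kappa-\varepsilon}\kappa-C\eta,\qquad u=\frac{1-\kappa}{\kappa-\varepsilon}+C\eta .$$
Because $\kappa(1-\kappa)=1/n_0$, we have $u/l=\beta(\varepsilon)+O(\eta)$. The blocks of $S$ and $S^{-1}$ in (3) give
$$ld_1I\preceq\hat\Sigma^{\rm row}\preceq ud_1I,\qquad ld_2I\preceq\hat\Omega^{\rm col}\preceq ud_2I,\qquad\|\hat M\hat\Omega^{\rm col}\|\le\tfrac12(u-l)\sqrt{d_1d_2}.$$
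These imply both condition number bounds and the location bound. They also place the spectrum of $\Sigma^{-1}\hat\Sigma=\hat\Sigma^{\rm col}\otimes\hat\Sigma^{\rm row}$ in $(d_1/d_2)[l/u,u/l]$.

By (8),
$$\frac{d_1}{d_2}=\frac1{1-\kappa}\cdot\frac{\operatorname{tr}(E_2T_*)}{qd_2}+O(N^{-1}).$$
Both $1-\kappa$ and $\operatorname{tr}(E_2T_*)/(qd_2)$ lie in $[\frac l{1+l},\frac u{1+u}]$, whose endpoints have ratio at most $u/l$. So $d_1/d_2\in[\bar\beta^{-1},\bar\beta]$, which proves the bound on $\hat\Sigma$.

*Step 4: sharpness.* Let all outlying cases equal $Y=\sigma N^2e_1e_1^\top$, and regard $e_1,e_2\in\mathbb R^p$ as vectors of $\mathbb R^N$. Then $T_S(Y)e_2=0$. Also $T_S(Y)S^{-1}e_1=e_1+O(N^{-1})$, because $T_S(Y)S^{-1}$ is a bounded projection onto $L(Y)$ and $e_1$ is within $N^{-1}$ of $L(Y)$.

Apply the equation $\kappa S=(1-\varepsilon)T_*+\varepsilon T_S(Y)+O(\eta)$ to $e_2$ and to $S^{-1}e_1$, and multiply by $D^{-1}+S^{-1}$. This gives
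$$Se_2=ld_1e_2+O(\eta),\qquad S^{-1}e_1=(ud_1)^{-1}e_1+O(\eta).$$
Hence two diagonal entries of $\hat\Omega^{\rm row}=(S^{-1})_{11}$ have ratio $\beta(\varepsilon)+O(\eta)$. ∎

## D Remaining proofs

**Proof of Proposition 3.6.** Assume $p\ge q$. By the likelihood formulation of Mayrhofer et al. (2024), the raw MMCD minimizes
$$\log\det(\Sigma^{\rm col}\otimes\Sigma^{\rm row})+\frac1h\sum_{i\in H}\|Z_i\|_F^2$$
over the parameters and all $h$-subsets $H$. At the MLE of any subset, the squared distances $\|Z_i\|_F^2$ average to $pq$. The minimum for the standardized sample is therefore $pq$.

Put $\lambda=e^{mp/(2h)}$. In the optimal subset, replace the $m$ observations of largest Frobenius norm by $Y=\frac12\sqrt{\lambda pq}\,e_1e_1^\top$. At the parameter $(0,\operatorname{diag}(\lambda,1,\dots,1),I_q)$, the modified subset has objective at most
$$q\log\lambda+\Big(1-\frac mh\Big)pq+\frac mh\cdot\frac{pq}4=\Big(1-\frac m{4h}\Big)pq<pq .$$
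Subsets of unaltered observations still have objective at least $pq$. So every optimal subset contains a copy of $Y$. The reweighting step of Mayrhofer et al. (2024) retains that subset.

Both fits are thus MLEs of at most $n$ observations that include $Y$. Hence $\|Y-\hat M\|_F^2\le npq\,\|\hat\Sigma^{\rm col}\otimes\hat\Sigma^{\rm row}\|$, and consistency factors only enlarge the right side. The triangle inequality gives the claim. ∎

**Proof of Proposition 4.1.** The iteration is equivariant, so we may standardize as in Appendix C. Let $\ell_k$ be the distance in the statement, and put $f_k=F(S_k)-F(\hat S)$. By Proposition 2.2(a), second derivatives of $F$ are at most $\|H\|_F^2$. Hence
$$f_k\le\ell_k^2/2,\qquad f_{k+1}\le f_k-\tfrac12\|\hat P(S_k)-\kappa I\|_F^2 .$$
By (13), the geodesic unit ball around $\hat S$ lies in $\mathcal K$. Lemma C.3 and convexity give
$$\|\hat P(S_k)-\kappa I\|_F\ge c\min(1,\ell_k),\qquad f_k\ge c\min(1,\ell_k^2).$$
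Thus $f_{k+1}\le f_k-c\min(1,f_k)$.

Finally, rescale $S_0$ so that $\hat S\preceq S_0\preceq\operatorname{cond}(\hat S^{-1}S_0)\,\hat S$. Comparing the two terms of $F$ shows $f_0\le q\log\operatorname{cond}(\hat S^{-1}S_0)$. So $f_k$ falls below one within $Cf_0+1$ steps and decreases geometrically afterwards, which proves the claim. ∎
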